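\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\rleq}{\sqsubseteq}
\newcommand{\rlt}{\sqsubset}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\Brave}{\textsc{Brave}}
\newcommand{\Cautious}{\textsc{Cautious}}

\title{The Complexity of Preferred Answer Sets\\
for Every Hereditary Class of Rule Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Nieuwenborgh and Vermeir showed that brave reasoning with the preferred
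answer sets of finite ground ordered logic programs is $\Sigma_2^P$-complete.
We determine the complexity of this problem when the order on the rules is
drawn from an arbitrary hereditary class of partial orders. For a finite class
the problem is in P. For every infinite class it is complete for an odd level
of the Boolean hierarchy, for $\Delta_2^P$, or for $\Sigma_2^P$, and
combinatorial parameters of the orders tell which. The last case has exactly
four minimal classes, one of which allows just a single preference between two
rules. Using one such preference, we give a linear-size translation of finite
disjunctive programs with negation as failure, under which answer sets
correspond one-to-one to the preferred answer sets that contain a marker atom.
We also classify cautious reasoning, reasoning with proper preferred answer
sets, and reasoning with ordered programs that use negation as failure.
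\end{abstract}

\noindent\textbf{Keywords:} answer set programming, preference, ordered logic
programs, computational complexity, Boolean hierarchy

\section{Introduction}

An ordered logic program, in the sense of Van Nieuwenborgh and
Vermeir~\cite{vnv}, consists of possibly contradictory rules and a partial order
that says which rules matter more. A candidate solution, called an extended
answer set, may violate a rule if it applies another rule with the opposite
conclusion. One candidate is better than another if each rule that it gives up
is compensated by a stronger rule that it gains. The best candidates are the
preferred answer sets.

The central result on the expressiveness of this semantics is that, for finite
ground programs, brave reasoning (does a literal occur in some preferred answer
set?) is $\Sigma_2^P$-complete and cautious reasoning (does it occur in all of
them?) is $\Pi_2^P$-complete \cite[Theorems~14--17]{vnv}. This result places no
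restriction on the order. In an application, however, the order usually has a
prescribed shape, and the shape turns out to matter a great deal.

\begin{example}\label{ex:intro}
Suppose that the author of a program singles out one rule $r$ and states no
preferences among the others. If $r$ is unrelated to the other rules, brave
reasoning is NP-complete. If $r$ is stronger than all of them, say because it
records an observation, brave reasoning is complete for the third level of the
Boolean hierarchy. If $r$ is weaker than all of them, say because it records a
doubtful assumption, brave reasoning is $\Sigma_2^P$-complete. It remains
$\Sigma_2^P$-complete if $r$ is weaker than just one other rule. Yet if the
author ranks all rules linearly, the problem is $\Delta_2^P$-complete.
\end{example}

These five statements are instances of our main result,
Theorem~\ref{thm:main}. Call a class of finite partial orders \emph{hereditary}
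if it is closed under deleting elements, so that a program which conforms to the
class still conforms after some rules are removed. For every hereditary class,
the theorem locates brave and cautious reasoning for the finite ground programs
whose order lies in the class. As in \cite{vnv}, programs may contain
constraints. Brave reasoning is in P for finite classes. For infinite classes it
is complete for an explicitly determined odd level of the Boolean hierarchy, for
$\Delta_2^P$, or for $\Sigma_2^P$. The last case of the classification consists
of the classes that include one of four families of orders. The completeness
result of \cite{vnv} is the special case of the class of all orders.

The $\Sigma_2^P$ lower bounds come from a simulation of disjunctive programs. In
\cite{vnv}, negation as failure and disjunction are each simulated exactly, but
the translation proposed for their combination yields the minimal possible
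models rather than the answer sets \cite[Theorems~9--12]{vnv}. We give a
linear-size translation that handles the combination and uses one preference.
The answer sets of the disjunctive program correspond one-to-one to the
preferred answer sets that contain a marker atom. No polynomial-time translation
can dispense with such a filter unless $\NP=\Sigma_2^P$.

Section~\ref{sec:basic} recalls the semantics and introduces the parameters of
an order that govern the complexity. Section~\ref{sec:class} states the
classification, which is proved in Sections~\ref{sec:sim}
and~\ref{sec:bounded}. Sections~\ref{sec:proper} and~\ref{sec:naf} treat proper
answer sets and negation as failure. Earlier work, including the origin of the
techniques we borrow, is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:concl} lists some open questions. The more technical proofs are
collected in the appendix.

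\section{Ordered Programs and Classes of Orders}\label{sec:basic}

\subsection{Preliminaries and Notation}

All programs are finite and ground. Results of \cite{vnv} are quoted with the
numbering of the arXiv version.

\subsubsection*{Simple programs}

A \emph{literal} is an atom $a$ or its classical negation $\neg a$. We put
$\neg\neg a=a$ and $\neg L=\set{\neg l\mid l\in L}$. An \emph{interpretation} is
a set $M$ of literals with $M\cap\neg M=\emptyset$. A \emph{simple program} $R$
is a set of rules $l\gets\beta$ and \emph{constraints} $\gets\beta$, where $l$
is a literal and $\beta$ is a set of literals. Constraints count as rules, and a
rule $l\gets{}$ is a \emph{fact}.

With respect to $M$, a rule with body $\beta$ is \emph{applicable} if
$\beta\subseteq M$, and \emph{applied} if in addition it has a head that belongs
to $M$. It is \emph{satisfied} if it is applied or not applicable. A rule with
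head $l$ is \emph{defeated} if some rule of $R$ with head $\neg l$ is applied.
The \emph{reduct} $R_M$ is the set of satisfied rules, and $R_M^\star$ is the
least set of literals closed under those rules of $R_M$ that have a head. Then
$M$ is an \emph{extended answer set} of $R$ if $R_M^\star=M$ and every rule is
satisfied or defeated.

Thus every literal of an extended answer set is the head of an applied rule, and
every constraint is satisfied. If $l\gets{}$ is a fact of $R$, then every
extended answer set contains $l$ or $\neg l$. Extended answer sets can be
recognized in polynomial time.

\subsubsection*{Ordered programs}

An \emph{order} is a finite set with a strict partial order $<$. If $x<y$, we
say that $x$ is \emph{below} $y$. For subsets $S,S'$ of an order, $S\rleq S'$
means that every $y\in S'\setminus S$ is \emph{countered} by some
$x\in S\setminus S'$, i.e.\ $x<y$. We write $S\rlt S'$ if moreover $S\neq S'$.

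An \emph{ordered logic program} (OLP) is a simple program $R$ with a strict
partial order $<$ on its rules; lower rules are stronger. For extended answer
sets, $M\rlt M'$ means $R_M\rlt R_{M'}$. An extended answer set is
\emph{preferred} if it is minimal for $\rlt$, and \emph{proper} if it satisfies
all $<$-minimal rules. We use three facts from \cite{vnv}.
\begin{enumerate}
\item[(F1)] The relation $\rleq$ is a partial order on the subsets of any order
(Theorem~7).
\item[(F2)] Distinct extended answer sets of a simple program have reducts that
are incomparable under inclusion (Theorem~3, together with $M=R_M^\star$).
\item[(F3)] The proper preferred answer sets are the $\rlt$-minimal elements
among the proper extended answer sets (Theorem~8).
\end{enumerate}

\subsubsection*{Disjunctive programs}

A \emph{disjunctive program} $D$ is a set of rules
\begin{equation}\label{eq:rule}
H^+\cup\naf H^-\ \gets\ B^+\cup\naf B^- ,
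\end{equation}
where $H^+,H^-,B^+,B^-$ are sets of atoms. A set $I$ of atoms violates
(\ref{eq:rule}) if $B^+\cup H^-\subseteq I$ and
$(B^-\cup H^+)\cap I=\emptyset$. It is a \emph{model} of $D$ if it violates no
rule. The program $D^I$ contains $H^+\gets B^+$ for each rule of $D$ with
$H^-\subseteq I$ and $B^-\cap I=\emptyset$. An \emph{answer set} of $D$ is a
model $I$ of $D$ such that no proper subset of $I$ is a model of $D^I$.
Disjunctive programs with classical negation reduce to this form in the usual
way: replace $\neg a$ by a fresh atom $a'$ and add $\gets a,a'$.

\subsubsection*{Complexity}

A language $L$ belongs to level $\BH_k$ of the Boolean hierarchy if there are NP
languages $L_1\supseteq\dots\supseteq L_k$ such that $w\in L$ iff the number of
indices $j$ with $w\in L_j$ is odd \cite{ksw,cai}. In particular, $\BH_1=\NP$.
We rely on two completeness results.
\begin{itemize}
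\item Deciding whether a disjunctive program has an answer set is
$\Sigma_2^P$-complete, and hardness holds already when $H^-=\emptyset$ in all
rules~\cite{eg}.
\item Given a propositional formula over $z_1,\dots,z_n$, deciding whether it is
satisfiable and its lexicographically greatest model makes $z_n$ true is
$\Delta_2^P$-complete~\cite{krentel}.
\end{itemize}

Isomorphic orders are identified. A class $\cC$ of orders is \emph{hereditary}
if it is closed under induced suborders. An instance of $\Brave(\cC)$ or
$\Cautious(\cC)$ is an OLP whose order, on the set of all its rules, lies in
$\cC$, together with a literal $a$. The question is whether $a$ occurs in some,
respectively every, preferred answer set. Membership of the order in $\cC$ is a
promise, so $\cC$ need not be decidable. An upper bound means that some language
of the stated complexity agrees with the problem on all instances. Hardness
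refers to polynomial-time many-one reductions that produce only orders in $\cC$.

\subsection{The Core of an Order}

The \emph{height} $h(Q)$ of an order $Q$ is the number of elements in a longest
chain, with $h(\emptyset)=0$.

\begin{definition}\label{def:core}
Let $Q$ be an order and let $N$ be its set of non-maximal elements. The
\textbf{top} $T$ of $Q$ is the set of elements that are above every element of
$N$. The \textbf{core} of $Q$ is $K=Q\setminus T$, and the \textbf{defect} of
$Q$ is $d(Q)=|K|-h(N)$.
\end{definition}

Note that $N\subseteq K$ and that $T$ is an antichain. Intuitively, only rules
in $N$ can counter anything, and any one of them counters the whole top. The
defect measures how far $Q$ is from a chain placed below an antichain.

\begin{definition}\label{def:rank}
A \textbf{profile} is a subset of $K$. For profiles $S$ and $S'$, put
$S\prec S'$ iff $S\rleq S'$ and $S\cap N\neq S'\cap N$. The \textbf{rank} $g(Q)$
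is the largest $g\geq0$ for which there are profiles $S_1,W_1,\dots,S_g,W_g$
such that
\[
S_i\prec W_i\ \text{ for all } i,\qquad S_j\not\prec W_i\ \text{ for all } j<i.
\]
\end{definition}

The relation $\prec$ is a strict partial order. Indeed, $S\rleq S'$ implies
$S\cap N\rleq S'\cap N$, because countering elements lie in $N$. Hence
$S\prec S'\prec S''$ gives $S\rleq S''$ and $S\cap N\rlt S''\cap N$ by (F1). The
profiles $W_i$ in Definition~\ref{def:rank} are distinct and none is
$\prec$-minimal, so $g(Q)<2^{|K|}$.

\begin{example}\label{ex:rank}
Let $Q$ consist of a chain of $k\geq0$ elements below a nonempty antichain. Then
$K=N$ is the chain and $d(Q)=0$. The $2^k$ profiles are linearly ordered by
$\prec$. Listing them in decreasing order as $W_1,W_2,\dots$ and taking
$S_i=W_{i+1}$ shows that $g(Q)=2^k-1$. In contrast, an antichain of $m\geq1$
elements below a single element has defect $m-1$.
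\end{example}

The \emph{profile of} an extended answer set $M$ of an OLP is $R_M\cap K$. It
carries all the information needed to compare $M$ with other extended answer
sets.

\begin{lemma}\label{lem:profile}
For extended answer sets $M$ and $M'$ of an OLP, $M\rlt M'$ iff
$R_M\cap K\prec R_{M'}\cap K$.
\end{lemma}
\begin{proof}
Let $M\rlt M'$. By (F2), $R_{M'}\setminus R_M$ contains a rule. A rule that
counters it lies in $N\cap(R_M\setminus R_{M'})$, so the two profiles differ on
$N$. Since all countering rules lie in $N\subseteq K$, we also have
$R_M\cap K\rleq R_{M'}\cap K$.

Conversely, let $R_M\cap K\prec R_{M'}\cap K$. Some rule of $N$ belongs to
exactly one of the two reducts. Either this rule or one that counters it lies in
$N\cap(R_M\setminus R_{M'})$, and is therefore below all of $T$. So the rules of
$R_{M'}\setminus R_M$ in $T$ are countered, as are those in $K$. The reducts
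differ, and hence $M\rlt M'$.
\end{proof}

\section{The Complexity of Preferred Answer Sets}

\subsection{The Classification}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $\cC$ be a hereditary class of orders.
\begin{enumerate}
\item If $\cC$ is finite, then $\Brave(\cC)$ is in $\mathrm{P}$.
\item If $\cC$ is infinite and has bounded defect and bounded height, then
$\Brave(\cC)$ is $\BH_{2g+1}$-complete, where $g$ is the largest number that is
the rank of infinitely many members of $\cC$.
\item If $\cC$ has bounded defect and unbounded height, then $\Brave(\cC)$ is
$\Delta_2^P$-complete.
\item If $\cC$ has unbounded defect, then $\Brave(\cC)$ is
$\Sigma_2^P$-complete.
\end{enumerate}
The same statements hold for the complement of $\Cautious(\cC)$.
\end{theorem}

In case~2 the cores have bounded size, since $|K|\leq d(Q)+h(Q)$. The ranks are
therefore bounded and $g$ exists. By Example~\ref{ex:rank}, a chain of at most
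$k$ rules below arbitrarily many unrelated rules gives level $2^{k+1}-1$. Thus
infinitely many levels appear in the classification.

Case~4 can be recognized from the presence of four patterns.

\begin{definition}
For $m\geq1$, define the following orders.
\begin{itemize}
\item $O^1_m$ has two elements $u<v$ and $m$ further elements, with no other
comparable pair.
\item $O^2_m$ is an antichain of $m$ elements below one further element.
\item $O^3_m$ consists of two chains of $m$ elements each, with no
comparabilities between them.
\item $O^4_m$ has $m$ levels of two incomparable elements each, every level
lying entirely below the next.
\end{itemize}
\end{definition}

What these orders have in common is captured by the next notion.

\begin{definition}
A \textbf{frame} of length $m$ in an order is a sequence
$p_1,q_1,\dots,p_m,q_m,u,v$ of distinct elements such that $p_i$ and $q_i$ are
incomparable for each $i$, $u<v$, and no element of the sequence is below an
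earlier one.
\end{definition}

Intuitively, each pair $p_i,q_i$ can hold a binary choice that no later rule can
overrule, and $u<v$ provides one preference that acts after all these choices
have been made.

\begin{theorem}\label{thm:four}
For a hereditary class $\cC$ of orders, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ has unbounded defect.
\item[(b)] The members of $\cC$ contain frames of every length.
\item[(c)] For some $t\in\set{1,2,3,4}$, $\cC$ contains $O^t_m$ for all $m$.
\end{enumerate}
None of the four families can be omitted from (c).
\end{theorem}

\subsection{Simulating Disjunctive Programs with a Single Preference}
\label{sec:sim}

To decide whether a model $I$ of a disjunctive program $D$ is an answer set, one
searches for a model $J\subsetneq I$ of $D^I$. We represent $I$ by one extended
answer set, and each such pair $(I,J)$ by a better one. The obstacle is that
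guessing $J$ violates many rules, while a single preference can counter only one
of them. We therefore let the extended answer set for $I$ violate in advance all
the rules that a guess of $J$ could violate. This adapts the saturation
technique of Eiter and Gottlob~\cite{eg} to sets of violated rules.

\begin{definition}\label{def:tau}
Let $D$ be a disjunctive program with atoms $X=\set{x_1,\dots,x_n}$. Take fresh
atoms $s$ and $\inn_x,\out_x,\eq_x$ for $x\in X$. The simple program $\tau(D)$
contains the two facts
\[
r_1:\ \neg s\gets{}\qquad\qquad r_2:\ s\gets{}
\]
and, for each $x\in X$, the rules
\[
\begin{array}{llll}
\text{(G)}  & x\gets & \neg x\gets \\
\text{(W)}  & \neg\inn_x\gets & \neg\out_x\gets \\
\text{(H)}  & \inn_x\gets\neg\out_x\qquad & \inn_x\gets s & \eq_x\gets\neg x\\
            & \out_x\gets\neg\inn_x & \out_x\gets s\qquad & \eq_x\gets\inn_x\\
\text{(C1)} & \gets\neg\inn_x,\neg\out_x & \gets s,\neg\inn_x
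            & \gets s,\neg\out_x\\
\text{(C2)} & \gets\neg s,\inn_x,\neg x.
\end{array}
\]
It also contains the constraint (C3) below and, for each rule (\ref{eq:rule}) of
$D$, the constraints (C4) and (C5):
\[
\begin{array}{ll}
\text{(C3)} & \gets\neg s,\eq_{x_1},\dots,\eq_{x_n}\\
\text{(C4)} & \gets B^+\cup H^-\cup\neg B^-\cup\neg H^+\\
\text{(C5)} & \gets\set{\neg s}\cup H^-\cup\neg B^-\cup
   \set{\inn_x\mid x\in B^+}\cup\set{\out_x\mid x\in H^+}.
\end{array}
\]
An order on $\tau(D)$ is \textbf{admissible} if $r_1<r_2$ and, for each $i$,
every rule below a (G)-rule for $x_i$ is a (G)-rule for some $x_j$ with $j<i$.
\end{definition}

The size of $\tau(D)$, counted in occurrences of literals, is linear in the size
of $D$. The order whose only comparable pair is $r_1<r_2$ is admissible.

For $J\subseteq I\subseteq X$, put
\begin{align*}
M_I={}&I\cup\neg(X\setminus I)\cup\set{s}\cup
  \set{\inn_x,\out_x,\eq_x\mid x\in X},\\
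M_{I,J}={}&I\cup\neg(X\setminus I)\cup\set{\neg s}\cup
  \set{\inn_x,\neg\out_x\mid x\in J}\\
 &\cup\set{\neg\inn_x,\out_x\mid x\in X\setminus J}
  \cup\set{\eq_x\mid x\in J\cup(X\setminus I)}.
\end{align*}

\begin{lemma}\label{lem:eas}
The extended answer sets of $\tau(D)$ are the sets $M_I$, where $I$ is a model
of $D$, and the sets $M_{I,J}$, where $I$ is a model of $D$ and $J\subsetneq I$
is a model of $D^I$. Apart from (G)-rules, $M_I$ leaves unsatisfied exactly
$r_1$ and all (W)-rules, whereas $M_{I,J}$ leaves unsatisfied exactly $r_2$ and
one (W)-rule for each $x\in X$.
\end{lemma}

\begin{theorem}\label{thm:sim}
Let $D$ be a disjunctive program, and give $\tau(D)$ any admissible order. Then
$I\mapsto M_I$ is a bijection from the answer sets of $D$ onto the preferred
answer sets of $\tau(D)$ that contain $s$.
\end{theorem}
\begin{proof}
First, extended answer sets $M$ and $M'$ with $M\cap X\neq M'\cap X$ are
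incomparable. Let $x_i$ be the first atom on which they differ. Each of them
satisfies a (G)-rule for $x_i$ that the other does not. By admissibility, only
(G)-rules for earlier atoms could counter such a rule, and on these the two
reducts agree.

By Lemma~\ref{lem:eas}, the extended answer sets that contain $s$ are the sets
$M_I$ with $I$ a model of $D$, and only a set $M_{I,J}$ can be better than
$M_I$. Whenever $M_{I,J}$ is an extended answer set, it is indeed better: the
only rule satisfied by $M_I$ and not by $M_{I,J}$ is $r_2$, which is countered
by $r_1$. Hence $M_I$ is preferred iff no $J\subsetneq I$ is a model of $D^I$.
\end{proof}

\begin{example}
The program $D=\set{a\lor b\gets{},\ b\gets a,\ a\gets\naf a}$ has no answer
set, although its translation in \cite[Example~10]{vnv} has the preferred answer
set $\set{a,b}$. The only model of $D$ is $I=\set{a,b}$, and the only smaller
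model of $D^I$ is $\set{b}$. Thus $\tau(D)$ has just the two extended answer
sets $M_{I,\set{b}}\rlt M_I$, and no preferred answer set contains $s$.
\end{example}

Some filter such as the marker $s$ is needed. An OLP has a preferred answer set
iff it has an extended answer set and, by (F3), it has a proper preferred answer
set iff it has a proper extended answer set. Both conditions are in NP. A
polynomial-time translation under which the answer sets of $D$ correspond to
\emph{all} preferred, or to all proper preferred, answer sets would therefore
imply $\NP=\Sigma_2^P$.

\begin{corollary}\label{cor:hard}
Let $\cC$ be a hereditary class of unbounded defect. Given $D$, one can compute
in polynomial time an admissible order on $\tau(D)$ that lies in $\cC$. Hence
$\Brave(\cC)$ is $\Sigma_2^P$-hard and $\Cautious(\cC)$ is $\Pi_2^P$-hard.
\end{corollary}
\begin{proof}
Let $m$ be the number of rules of $\tau(D)$, and fix $t$ as in
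Theorem~\ref{thm:four}(c). The proof of that theorem exhibits a frame of length
$m$ in a member of the family $O^t$ with $O(m)$ elements. Place the two
(G)-rules for $x_i$ on $p_i$ and $q_i$, place $r_1$ on $u$ and $r_2$ on $v$, and
place the other rules on distinct unused elements of the frame. The order
induced on the occupied elements is admissible and lies in $\cC$.

By Theorem~\ref{thm:sim}, $D$ has an answer set iff $s$ occurs in some preferred
answer set. Every extended answer set contains $s$ or $\neg s$, so this holds
iff $\neg s$ does not occur in all preferred answer sets.
\end{proof}

The hardness proof of \cite{vnv} uses no constraints. This feature can be kept
even with a single preference.

\begin{corollary}\label{cor:single}
Brave reasoning is $\Sigma_2^P$-complete, and cautious reasoning is
$\Pi_2^P$-complete, for OLPs without constraints in which the only comparable
pair of rules is $(\neg s\gets{})<(s\gets{})$ for one atom $s$.
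\end{corollary}

\subsection{Reasoning with Orders of Bounded Defect}\label{sec:bounded}

The complement of cautious reasoning asks for a preferred answer set that omits
$a$. To treat both problems at once, call an extended answer set \emph{good} if
it contains $a$ in the brave case, and if it omits $a$ in the cautious case. The
question is then whether a good preferred answer set exists.

\begin{theorem}\label{thm:algo}
For an OLP with $n$ rules whose order has defect $d$, brave and cautious
reasoning can be decided with at most $2^d(n+3)$ queries to an NP oracle, in
time $2^d$ times a polynomial in the size of the input.
\end{theorem}
\begin{proof}
Compute a longest chain $c_1<\dots<c_k$ in $N$, and call it $C$. Then
$|K\setminus C|=d$. For each $S\subseteq K\setminus C$, ask whether some
extended answer set $M$ has $R_M\cap(K\setminus C)=S$. If so, determine the
lexicographically best value $C_S$ of $R_M\cap C$ among these $M$. This takes
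$k$ queries: for $i=1,\dots,k$ in turn, include $c_i$ iff this is compatible
with $S$ and with the decisions already made.

Every preferred answer set has one of the profiles $S\cup C_S$. To see this, let
$M$ have profile $S\cup C'$ with $C'\subseteq C$ and $C'\neq C_S$. The least
rule on which $C_S$ and $C'$ differ belongs to $C_S$, lies in $N$, and is below
every rule of $C'\setminus C_S$. So $S\cup C_S\prec S\cup C'$, and $M$ is not
preferred, by Lemma~\ref{lem:profile}.

For each profile $S\cup C_S$, ask whether some good extended answer set has this
profile, and whether some extended answer set has a profile that is
$\prec$-smaller. By Lemma~\ref{lem:profile}, a good preferred answer set exists
iff, for some $S$, the first answer is yes and the second is no.
\end{proof}

The remaining lower bounds use a direct encoding of a propositional formula $F$.
Convert $F$ in polynomial time to a set $F'$ of clauses, possibly with extra
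variables, whose models project exactly onto the models of $F$. Let $G(F)$
consist of the facts $z\gets{}$ and $\neg z\gets{}$ for every variable $z$ of
$F$ or $F'$, and the constraint $\gets\neg c$ for every clause $c\in F'$, viewed
as a set of literals. The extended answer sets of $G(F)$ are exactly the models
of $F'$, written as complete sets of literals. Such a model satisfies
$z\gets{}$ iff it makes $z$ true. Since $z$ is a brave consequence iff $\neg z$
is not a cautious one, each reduction below serves for both problems.

\begin{lemma}\label{lem:chain}
If a hereditary class $\cC$ has unbounded height, then $\Brave(\cC)$ and the
complement of $\Cautious(\cC)$ are $\Delta_2^P$-hard.
\end{lemma}
\begin{proof}
The class contains all chains. Given $F$ over $z_1,\dots,z_n$, order $G(F)$
linearly, starting with $(z_1\gets{})<\dots<(z_n\gets{})$. On a chain, $\rleq$
is lexicographic comparison. So there is no preferred answer set if $F$ is
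unsatisfiable. Otherwise there is exactly one, and it projects onto the
lexicographically greatest model of $F$. It remains to query $z_n$.
\end{proof}

When the height is bounded too, there are only boundedly many profiles, and the
answer depends only on which of them are realized. We find the exact complexity
by counting how often the answer can change as more profiles become realized.
This is the mind-change method for the Boolean hierarchy~\cite{wechsung,ksw}.

\begin{definition}
A \textbf{state} of an order is a pair $(A,E)$ of sets of profiles with
$A\subseteq E$. It is \textbf{accepting} if $A$ contains a $\prec$-minimal
element of $E$. States are compared by componentwise inclusion, written $\leq$.
An \textbf{alternating chain} of length $j$ is a sequence of states
$\sigma_1\leq\dots\leq\sigma_j$ in which $\sigma_i$ is accepting iff $i$ is odd.
\end{definition}

The \emph{state of an instance} is $(A,E)$, where $E$ holds the profiles of all
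extended answer sets and $A$ holds those of the good ones. By
Lemma~\ref{lem:profile}, a good preferred answer set exists iff this state is
accepting.

\begin{lemma}\label{lem:alt}
The greatest length of an alternating chain of states of $Q$ is $2g(Q)+1$.
\end{lemma}

\begin{theorem}\label{thm:bh}
Let $\cC$ be an infinite hereditary class of bounded defect and bounded height,
and let $g$ be the largest number that is the rank of infinitely many members of
$\cC$. Then $\Brave(\cC)$ and the complement of $\Cautious(\cC)$ are
$\BH_{2g+1}$-complete.
\end{theorem}
\begin{proof}
Put $\ell=2g+1$. Choose $k_0$ and $n_0$ such that all cores in $\cC$ have at
most $k_0$ elements, and all members of $\cC$ with more than $n_0$ elements have
rank at most $g$.

For membership, we define NP languages $L_1\supseteq\dots\supseteq L_\ell$. An
instance with at most $n_0$ rules can be solved in polynomial time, because
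every extended answer set is a set of rule heads. Put it in $L_1$ alone if it
has a good preferred answer set, and in no $L_j$ otherwise. Put any other
instance in $L_j$ iff its core has at most $k_0$ elements and some alternating
chain of length $j$ ends in a state $\sigma_j\leq\sigma$, where $\sigma$ is the
state of the instance. This is an NP condition: guess the chain and, for the
profiles in the two components of $\sigma_j$, extended answer sets that witness
$\sigma_j\leq\sigma$.

Consider an instance with more than $n_0$ rules and order in $\cC$. Let $j^*$ be
the greatest length of an alternating chain whose states are all $\leq\sigma$,
with $j^*=0$ if there is none. By Lemma~\ref{lem:alt}, $j^*\leq\ell$, so the
instance lies in exactly $j^*$ of the languages. Moreover, $j^*$ is odd iff
$\sigma$ is accepting, since otherwise $\sigma$ could be appended to a longest
chain. This proves membership in $\BH_\ell$.

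For hardness, note that an order is determined by its core $K$, the subset $N$
of $K$, and the size of its top. Indeed, the elements of the top are above $N$
and are incomparable with each other and with $K\setminus N$. Only finitely many
pairs $(K,N)$ occur in $\cC$, and the rank depends only on this pair. So some
pair of rank $g$ occurs with arbitrarily large tops. Deleting top elements, as
long as one remains, changes neither $K$ nor $N$. Hence this pair occurs in
$\cC$ with tops of every positive size.

By Lemma~\ref{lem:alt}, fix an alternating chain
$(A_1,E_1)\leq\dots\leq(A_\ell,E_\ell)$ for this pair. Let $L\in\BH_\ell$ be
given by NP languages $L_1\supseteq\dots\supseteq L_\ell$, and let $w$ be an
input. Consider assignments to variables $z_k$, $k\in K$, and one more variable
$a$, and write $S=\set{k\mid z_k\text{ is true}}$. The condition
\[
\text{for some } j:\quad w\in L_j,\quad S\in E_j,\quad\text{and}\quad
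S\in A_j\text{ if $a$ is true}
\]
is in NP. The Cook--Levin construction thus gives, in polynomial time, a formula
$F$ whose models project exactly onto the assignments that meet the condition.
Order $G(F)$ by placing each fact $z_k\gets{}$ on $k\in K$ and all other rules
in the top. This order lies in $\cC$.

With the brave query $a$, the state of the instance is $(A_j,E_j)$ for the
largest $j$ with $w\in L_j$, and it is $(\emptyset,\emptyset)$ if there is no
such $j$. It is therefore accepting iff $w\in L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case~1 the number of rules is bounded, so all sets of rule heads can be
tested and compared in polynomial time. Case~2 is Theorem~\ref{thm:bh}. Case~3
follows from Theorem~\ref{thm:algo} and Lemma~\ref{lem:chain}. In case~4,
hardness is Corollary~\ref{cor:hard}. For membership one guesses a good extended
answer set and asks an NP oracle whether a better one exists, as in
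\cite[Theorems~14 and~15]{vnv}.
\end{proof}

\subsection{Proper Preferred Answer Sets}\label{sec:proper}

Requiring answer sets to be proper makes the minimal rules obligatory. The
effect on the classification is to remove the lowest layer of the order. Let
$Q^-$ be $Q$ without its minimal elements, and put
$\cC^-=\set{Q^-\mid Q\in\cC}$. Deleting non-minimal elements from an order does
not change its set of minimal elements. Hence $\cC^-$ is hereditary whenever
$\cC$ is.

\begin{theorem}\label{thm:proper}
Let $\cC$ be a hereditary class of orders. For OLPs with order in $\cC$, brave
and cautious reasoning with proper preferred answer sets have the complexity
that Theorem~\ref{thm:main} assigns to $\Brave(\cC^-)$ and $\Cautious(\cC^-)$,
respectively.
\end{theorem}

For instance, suppose that the rules are arranged in levels, each an antichain
lying entirely below the next. Brave reasoning with proper preferred answer sets
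is then NP-complete for two levels and $\Sigma_2^P$-complete for three. Without
properness, two levels already give $\Sigma_2^P$-completeness, because they
accommodate $O^2_m$.

\subsection{Programs with Negation as Failure}\label{sec:naf}

In an \emph{extended ordered logic program} (EOLP), the head and the body of a
rule may also contain expressions $\naf l$, with $l$ a
literal~\cite[Section~3.3]{vnv}. An interpretation $M$ is an extended answer set
if it is an answer set of $R_M$ in the usual sense and each unsatisfied rule is
defeated by an applied rule whose head is inconsistent with its own. It is
preferred if no extended answer set $M'$ has $R_{M'}\rlt R_M$. For OLPs this
agrees with the earlier definitions. Extended answer sets are still sets of rule
heads, and they can still be recognized in polynomial time.

However, (F2) fails. The program $\set{\neg s\gets{},\ s\gets\naf\neg s}$ has
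the extended answer sets $\set{\neg s}$ and $\set{s}$. The first satisfies both
rules and the second only one, so $\set{s}$ is not preferred even when no two
rules are comparable.\footnote{Theorem~19 of \cite{vnv} asserts that all
extended answer sets of an EOLP with the empty order relation are preferred.
This example shows that the assertion conflicts with the definition of
preference given there. We follow the definition.}

Negation as failure can be eliminated if one is free to change the order
\cite[Theorem~20]{vnv}. When the class of orders is fixed, it leads to a
different classification, in which the Boolean hierarchy no longer appears.

\begin{theorem}\label{thm:naf}
Let $\cC$ be a hereditary class of orders. For EOLPs with order in $\cC$, brave
reasoning and the complement of cautious reasoning are
\begin{enumerate}
\item in $\mathrm{P}$, if $\cC$ is finite;
\item $\Delta_2^P$-complete, if $\cC$ is infinite and $|Q|-h(Q)$ is bounded on
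$\cC$;
\item $\Sigma_2^P$-complete, if $|Q|-h(Q)$ is unbounded on $\cC$.
\end{enumerate}
\end{theorem}
\begin{proof}
Case~1 and membership in case~3 are shown as for Theorem~\ref{thm:main}.

In case~2 the height is unbounded, so Lemma~\ref{lem:chain} gives hardness. For
membership, let $C$ be a longest chain in the whole program $R$. For each of the
boundedly many sets $S\subseteq R\setminus C$ that occur as $R_M\setminus C$,
compute the lexicographically best value $C_S$ of $R_M\cap C$ among the extended
answer sets with $R_M\setminus C=S$, as in Theorem~\ref{thm:algo}. Any other
reduct $S\cup C'$ of such an extended answer set satisfies
$S\cup C_S\rlt S\cup C'$. So every preferred answer set has one of the reducts
$S\cup C_S$. For each of these, ask the oracle whether it is the reduct of a
good extended answer set, and whether some extended answer set has a
$\rlt$-smaller reduct. The answers decide the instance.

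In case~3, Corollary~\ref{cor:hard} gives hardness if the defect is unbounded.
Otherwise, the inequality $|Q|-h(Q)\leq|T|+d(Q)$ shows that the tops have
unbounded size, so $\cC$ contains all antichains. Take $\tau(D)$ with no
comparable rules, and replace $r_2$ by
\[
r_2':\ s\gets\naf\neg s .
\]
This does not change the extended answer sets. If $\neg s\notin M$, then $r_2'$
behaves exactly as $r_2$. If $\neg s\in M$, then $r_2$ is defeated by $r_1$ and
$r_2'$ is not applicable, so neither derives or defeats anything.

By Lemma~\ref{lem:eas}, and because $M_{I,J}$ satisfies $r_2'$, the reduct of
$M_{I,J}$ now properly contains that of $M_I$. Hence $M_{I,J}$ is better than
$M_I$. Extended answer sets that differ on $X$ remain incomparable. So $D$ has
an answer set iff some preferred answer set contains $s$, and this holds iff
some preferred answer set omits $\neg s$.
\end{proof}

\section{Relationship to Other Approaches}\label{sec:related}

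\subsection{Ordered Programs and Preferences in Answer Set Programming}

The closest earlier work is \cite{vnv}, to which the semantics, the facts
(F1)--(F3) and the general upper bounds are due. Its $\Sigma_2^P$-hardness proof
uses three levels of rules next to a block of unrelated facts, so that both the
number of comparable pairs and the size of the antichains grow with the input.
From that proof we take the use of incomparable facts $x\gets{}$ and
$\neg x\gets{}$ to keep different guesses from competing. Our results show that
one comparable pair suffices, that orders without an antichain of three elements
suffice as well, and what the complexity is for every other hereditary class.

Van Nieuwenborgh, Heymans and Vermeir~\cite{vnhv} reach higher levels of the
polynomial hierarchy by applying several preference relations in succession.
Brewka, Delgrande, Romero and Schaub~\cite{asprin} give a general framework for
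preferences among stable models and study its complexity.
Truszczy\'nski~\cite{trusz} classifies reasoning with disjunctive programs
according to the permitted shapes of rules. Here the rule language and the way
of comparing answer sets are fixed, and it is the shape of the order that
varies.

\subsection{Priorities in Default Logic and in Databases}

Rintanen~\cite{rintanen} compares total and arbitrary partial priorities in
three prioritized default logics. The globally optimal repairs of Staworko,
Chomicki and Marcinkowski~\cite{scm} are defined by the same lifting as $\rleq$,
applied to priorities between conflicting facts. Fagin, Kimelfeld and
Kolaitis~\cite{fkk} prove dichotomies for recognizing such repairs in terms of
the database schema. Bienvenu and Bourgaux~\cite{bb} study them for description
logic knowledge bases, including the cases of transitive and score-structured
priorities. These works concern other sets of candidate solutions and do not
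yield the classifications above.

\subsection{Proof Techniques}

Several of our tools are standard. Saturation goes back to Eiter and
Gottlob~\cite{eg}, and Eiter and Polleres~\cite{ep} use it to merge a guessing
program and a checking program. Testing an answer set by a second program that
searches for a smaller model of the reduct is the method of Janhunen et
al.~\cite{gnt}. Lemma~\ref{lem:chain} is a direct application of Krentel's
theorem~\cite{krentel}, and the mind-change method is found in
\cite{wechsung,ksw}. The ingredients specific to the present paper are the
parameters of Section~\ref{sec:basic}, their relation to frames and to
alternating chains, and a translation that is correct for all admissible orders
at once.

\section{Conclusions and Directions for Further Research}\label{sec:concl}

For finite ground ordered programs, the defect, the height and the rank
determine the complexity of brave and cautious reasoning over every hereditary
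class of orders. Unbounded defect permits a polynomial-time simulation of
disjunctive programs up to a marker atom. Bounded defect rules such a simulation
out, unless $\Delta_2^P=\Sigma_2^P$.

Classes that are not hereditary remain to be classified.
Theorems~\ref{thm:sim} and~\ref{thm:algo} apply to individual orders, but for
such classes the rate at which the parameters grow will also play a role. It
would also be useful to have an efficient way of computing the rank from the
core. Finally, one may restrict the rules and the order together. Apart from
Corollary~\ref{cor:single}, our lower bounds use constraints, and we have not
determined the exact levels of the Boolean hierarchy for programs without them.

\appendix
\section*{Appendix: Proofs}

\begin{lemma}\label{lem:frames}
Let $Q$ be an order and let $m\geq1$. If $Q$ has a frame of length $m$, then
$d(Q)\geq m$. If it has none, then $d(Q)\leq4m^2$.
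\end{lemma}
\begin{proof}
In a frame we have $u\in N$, and no $p_i$ or $q_i$ is above $u$. So all pairs
lie in $K$. Each pair has an element outside a fixed longest chain of $N$,
whence $d(Q)\geq m$.

Now suppose that there is no frame of length $m$. We make three observations.

\emph{(i) $|N|-h(N)\leq2m$.} Dismantle $N$ as follows. If the remaining set has
at least two minimal elements, remove two of them as a pair. Otherwise remove
its least element. The elements removed singly form a chain, and at every stage
the set of removed elements is downward closed in $Q$. If $m+1$ pairs were
removed, then the first $m$ pairs, an element $u$ of the next pair, and any
$v>u$ in $Q$ would form a frame. So at most $m$ pairs are removed.

\emph{(ii) Every antichain in $N$ has at most $2m$ elements.} Given an antichain
of $2m+1$ elements of $N$, pair up $2m$ of them, let $u$ be the last one, and
take any $v>u$. The element $v$ is neither equal to nor below a paired element,
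for otherwise $u$ would be below that element. This would be a frame.

\emph{(iii) For each $u\in N$, at most $2m-1$ maximal elements of $Q$ are not
above $u$.} Otherwise, pair up $2m$ such elements and take any $v>u$. Neither
$u$ nor $v$ is equal to or below a paired element, so this would again be a
frame.

An element of $K\setminus N$ is maximal in $Q$ and fails to be above some
element of $N$. By transitivity, it fails to be above some maximal element of
the suborder $N$. From (ii) and (iii) we get $|K\setminus N|\leq2m(2m-1)$.
Together with (i), this gives $d(Q)\leq2m+2m(2m-1)=4m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Lemma~\ref{lem:frames} shows that (a) and (b) are equivalent.

\fbox{(c) $\Rightarrow$ (b)} Each family contains frames of every length $m$. In
$O^1_{2m}$, pair up the isolated elements and end with $u,v$. In $O^2_{2m+1}$,
pair up $2m$ minimal elements and end with the remaining minimal element and the
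greatest element. In $O^3_{m+2}$, pair the $i$th elements of the two chains for
$i\leq m$, and end with the last two elements of one chain. In $O^4_{m+2}$, use
the first $m$ levels as pairs, and end with one element from each of the last
two levels.

\fbox{(b) $\Rightarrow$ (c)} Fix $m$ and take a sufficiently long frame in a
member of $\cC$. Colour each pair of indices $i<j$ by the truth values of
\[
p_i<p_j,\qquad q_i<q_j,\qquad p_i<q_j,\qquad q_i<p_j .
\]
Deleting pairs from a frame leaves a frame. By Ramsey's theorem we thus obtain a
frame of length $2m$ in which these four truth values do not depend on $i<j$.
Recall that no element of a frame is below an earlier one.

If $p_i<p_j$ is false, the elements $p_i$ form an antichain, and none is above
$u$ or $v$. If $m$ of them are below $v$, they induce $O^2_m$ together with $v$.
Otherwise $m$ of them are not below $v$, hence not below $u$, and they induce
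$O^1_m$ together with $u$ and $v$. The same argument applies if $q_i<q_j$ is
false.

In the remaining case, both the $p_i$ and the $q_i$ form chains. If $q_i<p_j$ is
false, then $q_1,\dots,q_m$ and $p_{m+1},\dots,p_{2m}$ induce $O^3_m$. The case
where $p_i<q_j$ is false is symmetric. If all four statements are true, the
first $m$ pairs induce $O^4_m$.

So for every $m$, some $O^t_m$ lies in $\cC$. One value of $t$ occurs for
infinitely many $m$. Since $O^t_m$ is an induced suborder of $O^t_{m+1}$, (c)
follows.

Finally, we check that the hereditary class generated by any one family includes
no other family. The orders $O^1_m$ have only one comparable pair, which
excludes the other three families. The orders $O^2_m$ have height two and no
induced $O^1_1$. The orders $O^3_m$ and $O^4_m$ have no antichain of three
elements, which excludes the first two families. Moreover, $O^2_2$ embeds in
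$O^4_2$ but in no $O^3_m$, and $O^1_1$ embeds in $O^3_2$ but in no $O^4_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eas}]
\fbox{$\Longrightarrow$} Let $M$ be an extended answer set of $\tau(D)$. For
each of the atoms $x$, $s$, $\inn_x$ and $\out_x$, the program has a fact whose
head is the atom or its negation. So $M$ contains the atom or its negation. Put
$I=M\cap X$. By (C4), $I$ is a model of $D$. No rule has head $\neg\eq_x$, so
$\neg\eq_x\notin M$ and the rules for $\eq_x$ are satisfied. Hence $\eq_x\in M$
iff $\neg x\in M$ or $\inn_x\in M$.

If $s\in M$, then (C1) forces $\inn_x,\out_x\in M$ for all $x$, and so $M=M_I$.

Suppose that $\neg s\in M$. By (C1), $M$ does not contain both $\neg\inn_x$ and
$\neg\out_x$. Nor does it contain both $\inn_x$ and $\out_x$, since then no rule
with head $\inn_x$ would be applicable. So $M$ contains either
$\inn_x,\neg\out_x$ or $\neg\inn_x,\out_x$. Put
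$J=\set{x\in X\mid\inn_x\in M}$. The constraints (C2) say that $J\subseteq I$,
and thus $M=M_{I,J}$. Given this inclusion, (C3) says that $J\neq I$. The body
of a constraint (C5) holds iff $H^-\subseteq I$, $B^-\cap I=\emptyset$,
$B^+\subseteq J$ and $H^+\cap J=\emptyset$. So the constraints (C5) say that $J$
is a model of $D^I$.

\fbox{$\Longleftarrow$} Let $M$ be one of the sets listed in the lemma. By the
readings of the constraints just given, $M$ satisfies (C1)--(C5). Inspection
shows that it satisfies all (H)-rules, and that the facts it leaves unsatisfied
are as stated.

The literals of $M$ over $X\cup\set{s}$, and its literals $\neg\inn_x$ and
$\neg\out_x$, are heads of satisfied facts. From these, the (H)-rules derive
first the atoms $\inn_x$ and $\out_x$ of $M$, and then its atoms $\eq_x$. Since
$M$ is closed under its own reduct, $\tau(D)_M^\star=M$. Finally, every
unsatisfied rule is a fact $l\gets{}$ with $\neg l\in M$. As $\neg l$ is the
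head of an applied rule, this fact is defeated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Only hardness needs proof. Let $P$ be $\tau(D)$ with the single preference
$r_1<r_2$. Take fresh atoms $f$, $\mathit{yes}$, $\mathit{no}$, and $t_c$ for
each constraint $c$ of $P$. Form $P'$ by replacing each constraint
$c=(\gets\beta)$ with the rules
\[
f\gets\beta,\qquad t_c\gets\neg l\quad(l\in\beta),
\]
and by adding
\[
\neg f\gets f,\qquad
\mathit{yes}\gets\set{s}\cup\set{t_c\mid c\text{ a constraint of }P},\qquad
\mathit{no}\gets\neg s,\qquad \mathit{no}\gets f .
\]
No preference is added.

No extended answer set $M$ of $P'$ contains $\neg f$, because the only rule for
$\neg f$ has body $f$. So no new rule other than $\neg f\gets f$ can be
defeated, and all those rules are satisfied. The rule $\neg f\gets f$ is
unsatisfied iff $f\in M$, and it is then defeated by a rule that derives $f$.

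The new atoms occur in no old rule, and $f$ is derived iff the body of an old
constraint holds. Hence the extended answer sets of $P'$ without $f$ correspond
one-to-one, by restriction to the old atoms, to the extended answer sets of $P$.
Corresponding sets leave the same rules unsatisfied. An extended answer set with
$f$ is never better than one without $f$, since nothing counters
$\neg f\gets f$. So an extended answer set without $f$ is preferred in $P'$ iff
its counterpart is preferred in $P$.

If $f\in M$, the body of some constraint $c$ holds. Then $t_c\notin M$, and so
$\mathit{yes}\notin M$. If $f\notin M$ and $s\in M$, then $t_c\in M$ for every
$c$. When the body of $c$ contains $\neg s$, this follows from $s\in M$.
Otherwise $c$ is of type (C1) or (C4). Its body then has a literal $l\notin M$,
and $\neg l\in M$ because $l$ or $\neg l$ is the head of a fact. Consequently,
\[
\mathit{yes}\in M\iff s\in M\text{ and }f\notin M\iff\mathit{no}\notin M .
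\]
By Theorem~\ref{thm:sim}, $D$ has an answer set iff $\mathit{yes}$ occurs in
some preferred answer set of $P'$, and this holds iff $\mathit{no}$ does not
occur in all of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alt}]
Let $g=g(Q)$, and take $S_1,W_1,\dots,S_g,W_g$ as in
Definition~\ref{def:rank}. For $1\leq i\leq g$, put $V_i=\set{W_1,\dots,W_i}$
and
\[
\sigma_{2i-1}=(V_i,\ V_i\cup\set{S_1,\dots,S_{i-1}}),\qquad
\sigma_{2i}=(V_i,\ V_i\cup\set{S_1,\dots,S_i}).
\]
Put also $\sigma_{2g+1}=(2^K,2^K)$. These states form an increasing sequence.
For $j<i$ we have $S_j\not\prec W_i$, and also $W_j\not\prec W_i$, because
$S_j\prec W_j$ and $\prec$ is transitive. So $W_i$ makes $\sigma_{2i-1}$
accepting. The state $\sigma_{2i}$ is not accepting, since $S_j\prec W_j$ for
all $j\leq i$. The last state is accepting. We thus have an alternating chain of
length $2g+1$.

Conversely, let $(A_1,E_1)\leq(A_2,E_2)\leq\cdots$ be an alternating chain of
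length at least $2k$. For $i\leq k$, choose $W_i\in A_{2i-1}$ that is minimal in
$E_{2i-1}$. Since $W_i\in A_{2i}$ and $(A_{2i},E_{2i})$ is not accepting, some
$S_i\in E_{2i}$ has $S_i\prec W_i$. For $j<i$ we have
$S_j\in E_{2j}\subseteq E_{2i-1}$, and therefore $S_j\not\prec W_i$. Hence
$k\leq g$, so no alternating chain has length $2g+2$ or more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
\emph{Upper bounds.} Let $R^-$ be the set of non-minimal rules of the program.
The reducts of all proper extended answer sets agree outside $R^-$. So, for
proper $M$ and $M'$, we have $M\rlt M'$ iff
$R_M\cap R^-\rlt R_{M'}\cap R^-$. By (F2), these two sets are incomparable under
inclusion if $M\neq M'$. The proof of Lemma~\ref{lem:profile} therefore applies
to proper extended answer sets, with $N$, $T$ and $K$ computed in the order
$R^-$.

By (F3), we are looking for a good minimal element among the proper extended
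answer sets, and these can be recognized in polynomial time. The membership
proofs for cases 2--4 of Theorem~\ref{thm:main} use only polynomial-time
recognition, Lemma~\ref{lem:profile}, and a direct solution of the instances
with boundedly many rules. The counterpart of the last ingredient also holds. If
$|R^-|$ is bounded, there are boundedly many possible reducts of proper extended
answer sets, and each determines its only candidate through $M=R_M^\star$. This
settles case~1 as well.

\emph{Lower bounds.} In each of the cases 2--4, the reduction for $\cC^-$ uses a
fixed sequence $F_1,F_2,\dots$ of members of $\cC^-$. It consists of a fixed
core with $m$ top elements, or of the chains of $m$ elements, or of the orders
$O^t_m$. The reduction places the rules of a program on distinct elements of
some $F_m$, with $m$ polynomial in the input size.

It suffices to construct, in time polynomial in $m$, an order
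$\widehat F_m\in\cC$ with $\widehat F_m^{\,-}=F_m$. Given this order, delete the
unused elements of $F_m$, and fill the minimal elements with constraints
$\gets z$ on distinct fresh atoms. The resulting order lies in $\cC$. The
extended answer sets and their comparison are unchanged, and all extended answer
sets are proper.

In each of the sequences, $F_m$ is the union of a fixed, possibly empty, tuple
$e_0$ and of tuples $e_1,\dots,e_m$, all of length one or all of length two.
Moreover, $e_0$ together with any $k$ of the other tuples, taken in the order of
their indices, is a copy of $F_k$. For each $m$, choose $Q_m\in\cC$ with
$Q_m^-=F_m$. Extend every tuple $e_i$ to a tuple $\hat e_i$ by appending, for
each of its entries, a minimal element of $Q_m$ below that entry. The appended
elements need not be distinct.

Colour each pair $1\leq i<j\leq m$ by the list of all equalities and order
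relations between the positions of $(\hat e_0,\hat e_i,\hat e_j)$. The number of
possible colours does not depend on $m$. By Ramsey's theorem, some fixed colour
$\gamma$ has monochromatic index sets of unbounded size as $m$ varies, and hence
of every size $k\geq2$.

The tuples $\hat e_i$ indexed by such a set of size $k$ induce, together with
$\hat e_0$, an order $\widehat F_k\in\cC$. This order is determined by $\gamma$
and $k$, so it can be written down in time polynomial in $k$. Its minimal
elements are exactly the appended entries, since these are minimal in $Q_m$ and
every original entry is above one of them. Hence $\widehat F_k^{\,-}=F_k$. The
restriction to $k\geq2$ is harmless, because $F_1$ embeds in $F_2$.
\end{proof}

\end{document}
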